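# The Cost of Arc Reversal in Imprecise Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing an arc in an influence diagram with interval probabilities can admit distributions that the original diagram excluded. We prove a lower bound on this loss that holds for every language of local constraints. Let each node, discrete or continuous, carry an arbitrary set of conditional densities. Suppose that these densities lie between $1/M$ and $M$, that Markov blankets have at most $d$ nodes, and that along each arc a change at the parent can move the distribution of the child by $\tau$. Then any diagram on the same nodes that shares no topological order with the original is at Hausdorff distance at least $\tau/(12M^{14(d+1)})$ from it in total variation. The bound is independent of the number of nodes, and its linear dependence on $\tau$ is best possible. A qualitative version needs only a strictly positive lower bound on the densities. It shows that the admitted distributions determine a unique smallest graph, provided each arc is used and transmits some change. For interval diagrams on $n$ nodes with bounded in-degree and state counts, and with lower bounds and ranges bounded away from zero, we recover the graph in polynomial time from $O(\log n)$ well-spread environments.

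## 1 Introduction

With point-valued probabilities, the direction of an arc is a matter of convenience, since Bayes' rule reverses it without changing the joint distribution. Fertig and Breese [1] found that this fails when nodes store lower bounds. Their reversal is the best possible among lower bound representations, yet it enlarges the set of admitted distributions. They named exact preservation of that set as the ideal, and asked how much degradation is due to using lower bounds in place of more general constraints.

Diagrams with general constraints have since been studied as credal networks [2,3]. Inference in them is hard [4], but hardness does not tell us whether a reversed diagram could represent the right set, given unlimited time and storage. The closest answer we know comes from utility theory. An increasing, continuous ranking of matrices that is separable by both rows and columns must be additive [5,6]. Applied to lower expectations, this gives a qualitative obstruction for two finite variables with positive probabilities and a separate convex constraint on each conditional distribution. On the other hand, some families are perfectly reversible. The set of all distributions is one, and a Dirichlet prior on that set makes the local parameters independent in both directions [7].

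The same question arises in causal discovery. Mechanisms are assumed to vary independently across environments, and one hopes that only the causal factorization has this property. Existing guarantees use faithfulness together with local or sparse changes [8,9], faithfulness of an exchangeable process [10], interventions [11], or invariant structural equations with shifting noise [12]. Dhir, Power and van der Wilk [13] show that two opposite Bayesian causal models can be indistinguishable only if the prior factorizes both ways. Faithfulness excludes this case by assumption.

In this paper we prove three results, all for diagrams on a fixed set of nodes with no hidden variables.

1. If the conditional densities are bounded above and away from zero, reversing an arc changes the set of distributions by an amount at least proportional to the influence carried by the arc (Theorem 2). The constant depends only on the density bound and the size of a Markov blanket. The new constraints may be nonlinear, nonconvex, or tied across parent states.
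2. Under any strictly positive lower bound, an exact representation must respect the direction of every influence (Theorems 1 and 3). For interval diagrams with positive lower bounds and positive ranges, this identifies the whole graph with no faithfulness assumption.
3. For such interval diagrams with bounded parameters, identification is efficient when the environments are well spread (Theorem 4).

The first two results rest on one construction. We exhibit an event whose probability can always be raised by recombining admitted distributions, first in the new order and then in the old. A set closed under both recombinations could have no upper probability for that event.

## 2 Recombining Distributions in Two Orders

Each of finitely many variables has a state space with a reference probability measure, which we take to be uniform if the space is finite. Densities and integrals refer to the product measure, and relations between functions hold almost everywhere. We write $\|p-q\|=\frac12\int|p-q|$ for total variation distance, and $t^\pm=\max(\pm t,0)$.

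For a positive density $p$ and a set $S$ of variables, $p_S$ is the marginal on $S$ and $p_{|S}=p/p_S$ is the conditional density of the other variables.

**Definition 1 (Cut)** *A set $S$ of variables is a **cut** of a set $C$ of positive densities if $q_S\,p_{|S}\in C$ for all $p,q\in C$.*

The term is Barndorff-Nielsen's [14]. Related notions are meta Markov models [15] and rectangular sets of priors [16]. Replacing a marginal while keeping the conditional is the basic step of iterative proportional fitting [17].

Consider two sets of variables $S$ and $T$. Write $z$ for the state of $S\cap T$, $y$ for that of $S\setminus T$, and $x$ for that of $T\setminus S$. Let $p,p'$ be positive densities with $p_{|S}=p'_{|S}$, and put

$$r(x,z)=\frac{p(x|z)}{p'(x|z)},\qquad A=\{r<1\}.$$

From any positive density $c$ we form three more:

$$u=c_T\,p_{|T},\qquad u'=c_T\,p'_{|T},\qquad w=u'_S\,u_{|S}. \tag{1}$$

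The event $A$ does not depend on $c$, but the passage from $c$ to $w$ always favors it.

**Lemma 1 (Drift)** *Let $g_\pm(y,z)=\int_x u(x|y,z)\,(1-r)^\pm$. Then*

$$w(A)-c(A)\;\ge\;\int_{y,z}u'(y,z)\,\min(g_+,g_-). \tag{2}$$

**Proof:** Since $p(x|y,z)=p'(x|y,z)$, Bayes' rule gives

$$\frac{u'(x,y,z)}{u(x,y,z)}=\frac{p'(y|x,z)}{p(y|x,z)}=\frac{p'(y|z)}{p(y|z)}\;r(x,z).$$

Fix $(y,z)$. Then $m\,u'(x|y,z)=r\,u(x|y,z)$ for a finite normalizing constant $m$. Put $\alpha=u(A|y,z)$ and $\alpha'=u'(A|y,z)$. Integrating over $A$ and over its complement gives

$$m\alpha'=\alpha-g_+,\qquad m(1-\alpha')=1-\alpha+g_-.$$

Eliminating $m$,

$$\alpha-\alpha'=(1-\alpha')g_++\alpha' g_-\ge\min(g_+,g_-).$$

Finally, $w(A)=\int u'(y,z)\,\alpha$, while $c(A)=u'(A)=\int u'(y,z)\,\alpha'$ because $u'_T=c_T$. $\square$

The sign of $\alpha-\alpha'$ is the familiar monotone likelihood ratio property. What matters for us is that (1) produces the same ratio $r$ for every $c$.

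**Definition 2 (Positive Lower Bound)** *A set $C$ has a **positive lower bound** if there is a measurable function $b>0$ with $p\ge b$ for all $p\in C$.*

This is a lower bound constraint function in the sense of [1] that does not vanish. It need not be bounded away from zero. For example, linear Gaussian models with bounded coefficients and intercepts, and with variances in a compact subset of $(0,\infty)$, have a positive lower bound.

**Theorem 1 (Rigidity)** *Let $C$ have a positive lower bound, and let $S$ and $T$ be cuts of $C$. If $p,p'\in C$ satisfy $p_{|S}=p'_{|S}$, then $p(x|z)=p'(x|z)$.*

**Proof:** For every $c\in C$, the densities $u,u',w$ of (1) belong to $C$. Write $b(x,y,z)$ and $b(y,z)$ for the marginals of $b$, and put

$$G(y,z)=b(y,z)\,\min_{\pm}\int_x b(x,y,z)\,(1-r)^\pm .$$

Since $u,u'\ge b$ and $\int u(y,z)=1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$w(A)-c(A)\ge\int_{y,z}\frac{G(y,z)}{u(y,z)}\ge\Big(\int_{y,z}\sqrt G\Big)^2 .$$

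The right side does not depend on $c$. Letting $c(A)$ approach its supremum over $C$ shows that $G=0$. As $b>0$, for almost every $z$ we have either $r\ge1$ for almost all $x$ or $r\le1$ for almost all $x$. Since $r(\cdot,z)$ is a ratio of two probability densities, it equals $1$. $\square$

The theorem needs no closedness, convexity or upper bound. For its quantitative form we also need to know that recombination is stable.

**Lemma 2 (Stability)** *Let $a,a',\hat a,\hat a'$ be densities on a set of variables, and let $k,\hat k$ be conditional densities for the remaining variables. If $a'\le Ka$, then*

$$\|a'k-\hat a'\hat k\|\le\|a'-\hat a'\|+2K\|ak-\hat a\hat k\|.$$

**Proof:** We have $\|a'\hat k-\hat a'\hat k\|=\|a'-\hat a'\|$ and

$$\|a'k-a'\hat k\|\le K\|ak-a\hat k\|\le K\big(\|ak-\hat a\hat k\|+\|\hat a-a\|\big).$$

Marginalization does not increase distance, so $\|\hat a-a\|\le\|ak-\hat a\hat k\|$. $\square$

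## 3 Diagrams with General Constraints

A *table* for a node is a conditional density of the node given its parents.

**Definition 3 (Constrained Diagram)** *A **constrained diagram** $D$ is an acyclic directed graph with a nonempty set of tables at each node. The set $C_D$ consists of all products of one table from each node.*

The *interval diagrams* of [1] are a special case. There the variables are finite, and we assume each has at least two states. Each *row* of a table, meaning the distribution for one parent configuration, is chosen freely subject to lower bounds on its entries. The *range* of a row is one minus the sum of these bounds. Definition 3 also covers general linear constraints and parametric families.

A set of nodes is *ancestral* if it contains the parents of all its members. The marginal on an ancestral set is the product of its tables. Hence, when the members of $C_D$ are positive, every ancestral set is a cut of $C_D$. The *Markov blanket* of a node consists of its parents, its children and their other parents.

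We compare two diagrams on the same nodes by $\operatorname{dist}(D,D')$, the Hausdorff distance between $C_D$ and $C_{D'}$. This is the infimum of the numbers $\eta$ such that every member of either set is within $\eta$ of a member of the other.

**Definition 4 (Influence)** *The **influence** $\tau(Y,X)$ of a node $Y$ on another node $X$ is the supremum of $\|p_X-p'_X\|$ over pairs $p,p'\in C_D$ built from the same tables except at $Y$.*

Changes in marginals were used to order variables by Tian and Pearl [8]. Their method is given pairs of distributions that differ at a single node. Here we are given only the set $C_D$.

The next fact keeps our constants independent of the size of the diagram.

**Lemma 3 (Local Bounds)** *Suppose all tables of $D$ take values in $[1/M,M]$. Let $z$ be the state of an ancestral set, possibly empty. Under any member of $C_D$, the joint density of any $j$ other nodes given $z$ lies in $[M^{-j},M^{j}]$.*

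**Proof:** This density is an integral of the product of the tables outside the ancestral set. Bound the tables of the $j$ nodes by $M^{\pm1}$. The remaining tables integrate to one, in reverse topological order. $\square$

For an interval diagram whose lower bounds are all at least $\beta$, one may take $M=1/\beta$.

## 4 Transformations

An arc $Y\to X$ may be reversed if there is no other directed path from $Y$ to $X$, and each of the two nodes then inherits the other's remaining parents. A transformation from $D$ to $D'$ is *sound* if $C_D\subseteq C_{D'}$. We place no restriction on how the new constraints are chosen. One definition covers both single reversals and arbitrary rearrangements.

**Definition 5 (Overturning)** *A diagram $D'$ **overturns** the arc $Y\to X$ of $D$ if there is a set $W\ni X$, ancestral in both diagrams, such that $D'$ has no arc from $Y$ into $W$.*

**Lemma 4 (Overturned Arcs)** *Reversing an arc overturns it. If $D$ and $D'$ have no common topological order, then $D'$ overturns some arc of $D$.*

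**Proof:** For a reversal, let $W$ consist of $X$ and its ancestors in $D$. This set is also ancestral in $D'$. It contains no other child of $Y$, since that would give a second path from $Y$ to $X$.

For the second claim, repeatedly delete a node that has no remaining child in either graph. If all nodes were deleted, we would have a common order. So the process stops at a nonempty set $W$ that is ancestral in both graphs. Choose $Y\in W$ with no $D'$-child in $W$. It must have a $D$-child $X\in W$. $\square$

**Theorem 2 (Loss)** *Suppose all tables of $D$ take values in $[1/M,M]$. Let $D'$ be any constrained diagram on the same nodes that overturns $Y\to X$. Suppose the Markov blanket of $Y$ in the restriction of $D$ to the set $W$ of Definition 5 has at most $d$ nodes. Then*

$$\operatorname{dist}(D,D')\;\ge\;\frac{\tau(Y,X)}{12\,M^{14(d+1)}}. \tag{3}$$

*In particular, if all blankets of $D$ have at most $d$ nodes and all arcs have influence at least $\tau$, then every diagram sharing no topological order with $D$ is at distance at least $\tau/(12M^{14(d+1)})$ from it.*

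**Proof:** Delete the nodes outside $W$ from both diagrams. This marginalizes both sets of distributions, so it does not increase their distance or change $\tau(Y,X)$.

Put $T=W\setminus\{Y\}$. Let $S$ be any ancestral set of $D$ that contains $Y$ and none of its children, for instance $Y$ together with its ancestors. In the notation of Section 2, $y$ is the state of $Y$, $z$ is the state of the ancestral set $S\setminus\{Y\}$, and $x$ is the state of all other nodes. Let $B$ be the blanket of $Y$, and put $L=M^{d+1}$.

*Step 1: a fixed event.* Take $p^0,p^1\in C_D$ that differ only at $Y$, with tables $\theta,\theta'$ there. Let $\lambda$ be the product of their tables at the children of $Y$, and put $\tau_0=\|p^0_X-p^1_X\|$.

Given $c\in C_D$, obtain $p$ and $p'$ from $c$ by substituting the tables of $p^0$ and $p^1$, respectively, at $Y$ and its children. Then $p,p'\in C_D$ and $p_{|S}=p'_{|S}$. At most $d+1$ tables were changed, so

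$$c\le L^2p,\qquad c\le L^2p'. \tag{4}$$

The densities $c,p,p'$ have the same marginal on $z$. Therefore

$$r=\frac{p_T}{p'_T}=\frac{\int_y\theta\lambda}{\int_y\theta'\lambda}=\frac{p^0_T}{p^1_T}.$$

Thus $r$ and $A=\{r<1\}$ involve only the nodes of $B$ and do not depend on $c$. Lemma 3 gives $p'_B\ge L^{-2}p^1_B$, so

$$\|p_T-p'_T\|=\int p'_B\,(1-r)^+\ge L^{-2}\int p^1_B\,(1-r)^+=L^{-2}\|p^0_T-p^1_T\|\ge L^{-2}\tau_0. \tag{5}$$

*Step 2: the gain.* Form $u,u',w$ as in (1), and let $\xi$ be the part of $x$ that lies in $B$. The conditionals $p(y|x,z)$ and $p'(y|x,z)$ depend on $x$ only through $\xi$. Writing $p(y|\xi,z)=p(\xi,y|z)/p(\xi|z)$, and likewise for $p'$, we see from Lemma 3 that both lie in $[L^{-2},L^2]$. So do their averages $u(y|z)$ and $u'(y|z)$. Hence

$$u'_S\le L^4u_S \tag{6}$$

and

$$u(\xi|y,z)=\frac{c(\xi|z)\,p(y|\xi,z)}{u(y|z)}\ge L^{-5}\ge L^{-6}p'(\xi|z).$$

Since $r$ depends only on $\xi$ and $z$, for both signs we obtain

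$$g_\pm(y,z)\ge L^{-6}\int_x p'(x|z)\,(1-r)^\pm=L^{-6}\cdot\tfrac12\int_x|p(x|z)-p'(x|z)|.$$

The marginal of $u'$ on $z$ is that of $p$ and $p'$. Lemma 1 and (5) now give

$$w(A)\ge c(A)+L^{-6}\|p_T-p'_T\|\ge c(A)+L^{-8}\tau_0. \tag{7}$$

*Step 3: returning to $C_D$.* Let $\eta>\operatorname{dist}(D,D')$. Choose $\hat c,\hat p\in C_{D'}$ within $\eta$ of $c,p$. Replace the table of $Y$ in $\hat c$ by its table in $\hat p$. Because $Y$ has no child in $D'$, the result $\hat u\in C_{D'}$ combines the marginal $\hat c_T$ with the conditional of $\hat p$ given $T$. By (4) and Lemma 2,

$$\|u-\hat u\|\le(1+2L^2)\eta.$$

Some $v\in C_D$ is within $\eta$ of $\hat u$, so $\|u-v\|\le4L^2\eta$. In the same way, some $v'\in C_D$ satisfies $\|u'-v'\|\le4L^2\eta$. As $S$ is a cut, $v'_Sv_{|S}\in C_D$. By (6) and Lemma 2,

$$\|w-v'_Sv_{|S}\|\le(1+2L^4)\,4L^2\eta\le12L^6\eta.$$

Combining this with (7),

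$$\sup_{q\in C_D}q(A)\ge c(A)+L^{-8}\tau_0-12L^6\eta .$$

This holds for every $c\in C_D$, so $\eta\ge\tau_0/(12L^{14})$. Letting $\tau_0$ approach $\tau(Y,X)$ proves (3). $\square$

Soundness was not assumed, so the bound applies to inner approximations as well as outer ones. It measures distance between sets of distributions. The following consequence concerns the probability interval of a single event.

**Corollary 1 (Round Trip)** *Suppose all tables of $D$ take values in $[1/M,M]$. Reverse $Y\to X$ and then reverse it back, by any sound transformations. Let $d$ be the number of nodes other than $Y$ among $X$ and the parents of $X$ and $Y$. For every $\tau<\tau(Y,X)$, the upper probability of some event on those $d$ nodes increases by at least $\tau M^{-8(d+1)}$.*

**Proof:** Use Steps 1 and 2 with $W$ as in the first part of Lemma 4, with $S=W\setminus\{X\}$, and with $\tau_0\ge\tau$. After the first reversal $T$ is ancestral, so $u$ and $u'$ are admitted. After the second $S$ is ancestral, so $w$ is admitted. Take the supremum over $c$ in (7). $\square$

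We turn to exact representations, where a positive lower bound is enough. Call an arc $Y\to X$ *active* if $\tau(Y,X)>0$ and some table of $X$ depends on the state of $Y$.

**Theorem 3 (Identification)** *Let $D$ and $D'$ be constrained diagrams on the same nodes. Suppose that $C_D$ has a positive lower bound and $C_D=C_{D'}$.*

1. *If $\tau(Y,X)>0$ in $D$, then $Y$ is an ancestor of $X$ in $D'$.*
2. *If every arc of $D$ is active, then every arc of $D$ is an arc of $D'$.*

*For finite variables and closed sets of tables, it suffices that $C_D$ and $C_{D'}$ have the same convex hull.*

**Proof:** Let $S$ be $Y$ with its ancestors in $D$, and let $T$ be $X$ with its ancestors in $D'$. Both are cuts. Suppose $Y\notin T$, and let $p,p'\in C_D$ differ only at $Y$. They agree on $S\setminus\{Y\}$, which contains $S\cap T$. Theorem 1 then gives $p_T=p'_T$, so $\tau(Y,X)=0$. This proves the first claim.

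If all arcs of $D$ are active, the first claim shows that a topological order of $D'$ is also one of $D$. For each $p\in C_D$, its tables at $X$ in the two diagrams both equal the conditional density of $X$ given the earlier nodes. If one depends on the state of $Y$, so does the other. This proves the second claim.

For convex hulls, keep at each node only the tables that are extreme in the hull of that node's set. We claim that their products are exactly the extreme points of the hull of $C_D$.

- If a table is a proper mixture, then by positivity so is any product containing it.
- Suppose a product of extreme tables is a mixture of members of $C_D$, and proceed in topological order. If the components agree at all earlier nodes, their tables at the next node average to an extreme table, so they agree there too.

The same holds for $D'$, so the two reduced diagrams admit the same set. Every table is a mixture of extreme tables, and marginals are multilinear in the tables. Hence positive influences and active arcs survive the reduction, and the first two claims apply. $\square$

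Activity is a non-cancellation condition, but it asks for only one witnessing choice of tables per arc. For the diagrams of [1] with positive bounds and ranges, it is automatic.

**Corollary 2 (Interval Diagrams)** *Two interval diagrams with positive lower bounds and positive ranges that give the same lower expectation to every function have the same graph.*

**Proof:** Equal lower expectations mean equal convex hulls, so it is enough to show that every arc $Y\to X$ is active. Rows vary freely, so some table of $X$ depends on $Y$. Changing one row of $Y$ changes the marginal of $Y$, and hence the probability of some configuration $s$ of the parents of $X$. The resulting change in the marginal of $X$ is then a nonconstant affine function of row $s$ of $X$. It is therefore nonzero for some choice of that row. $\square$

Theorem 3 also applies to statistically independent mechanisms on finite variables. If the tables are drawn independently, the law of the joint distribution has support $C_D$, where each node carries the support of its own table's law. Suppose these supports are bounded away from zero and the arcs are active. Then every graph along which the same law has independent tables contains $D$. In particular, the two-way factorization considered in [13] is impossible for such priors.

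## 5 Examples

Let $Y\to X$ be binary, with $0<\tau\le\frac14$ and

$$p(y_1)\in[\tfrac12-\tau,\tfrac12+\tau],\qquad p(x_1|y_1)=\tfrac34,\qquad p(x_1|y_2)=\tfrac14 .$$

Here $M=2$, $d=1$ and $\tau(Y,X)=\tau$. Let the reversed diagram store all resulting marginals at $X$ and all resulting posterior tables at $Y$. This is sound, and each new distribution $q_Xp_{|X}$ is within $\tau$ of $p$. The distance is thus at most $\tau$, so the linear rate in Theorem 2 cannot be improved.

Take $\tau=\frac14$, so that $p(x_1)\in[.375,.625]$. Let $p(y_1)=\frac14$, $p'(y_1)=\frac34$ and $c=p'$. Then $A=\{x_1\}$ and $u'=p'$. The distribution $u$ combines

$$c(x_1)=\tfrac58,\qquad p(y_1|x_1)=\tfrac12,\qquad p(y_1|x_2)=\tfrac1{10},$$

which gives

$$u(x_1|y_1)=\tfrac{25}{28},\qquad u(x_1|y_2)=\tfrac{25}{52},\qquad w(x_1)=\tfrac34\cdot\tfrac{25}{28}+\tfrac14\cdot\tfrac{25}{52}=\tfrac{575}{728}.$$

Every sound reversal admits $u$, although the conditionals were given exactly. Every sound round trip raises the upper bound on $p(x_1)$ from $.625$ to more than $.789$.

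Two more binary examples show that the hypotheses are needed.

*The lower bound.* Give every entry the lower bound $\beta$, so that $\tau(Y,X)=(1-2\beta)^2$. This diagram and its mirror image each come within $2\beta$ of every joint distribution, so their distance is at most $2\beta$. The constant in (3) must therefore tend to zero as $M$ grows. At $\beta=0$ the two diagrams admit the same set, although the arc is active.

*The influence.* Let $Y$ be exactly uniform, and let $X$ differ from $Y$ with a probability in $[.1,.4]$ that is the same for both rows. The influence is zero, and by symmetry the arc can be reversed without loss.

## 6 Computational Characteristics

We now show that the graph in Corollary 2 can be found efficiently from data. An *environment* is a member of $C_D$ from which we receive independent observations of all nodes. Every row may change from one environment to the next.

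Fix integers $k\ge2$ and $\ell\ge1$ and positive numbers $\beta,\varepsilon,\kappa$, and put $\zeta=\varepsilon/(16(\ell+1))$. A *vertex* of a row assigns the whole range to one entry and leaves the others at their lower bounds. A row is *near* a vertex if the logarithms of corresponding entries differ by at most $\zeta$.

**Definition 6 (Spread)** *A law on $C_D$ is **$\kappa$-spread** if, conditionally on all other rows, each row is near each of its vertices with probability at least $\kappa$.*

Independent uniform rows have this property for a suitable $\kappa$, and dependence between rows is allowed.

**Theorem 4 (Recovery)** *Let $D$ be an interval diagram on $n$ nodes, each with at most $k$ states and $\ell$ parents. Suppose its lower bounds are at least $\beta$ and its ranges at least $\varepsilon$. Let environments be drawn independently from an unknown $\kappa$-spread law. For fixed $k,\ell,\beta,\varepsilon,\kappa$, the graph can be found with probability at least $1-\delta$ from $O(\log(n/\delta))$ environments with $O(\log(n/\delta))$ observations each, in time polynomial in $n$ and $\log(1/\delta)$.*

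**Proof:** We remove childless nodes one at a time, as is standard in causal discovery [18]. For a node $V$ and a configuration $s$ of at most $2\ell$ other nodes, let

$$h(s)=\log\frac{p(V=1|s)}{p(V=2|s)},$$

and let $\hat h(s)$ be its empirical value in an environment. Let $W$ be the set of remaining nodes, which will always be ancestral. Accept a node $V\in W$ and a set $\Pi\subseteq W\setminus\{V\}$ of at most $\ell$ nodes if both of the following hold.

- **(A)** In every environment, $|\hat h(s,t)-\hat h(s,t')|\le\varepsilon/4$ for all configurations $s$ of $\Pi$ and $t,t'$ of any set of at most $\ell$ further nodes of $W$.
- **(B)** For all distinct configurations $s,s'$ of $\Pi$, with extrema taken over environments,

$$\max\hat h(s)-\min\hat h(s')-\max\big(\hat h(s)-\hat h(s')\big)\le\varepsilon. \tag{8}$$

Record $\Pi$ as the parents of $V$, delete $V$, and repeat. This takes polynomial time. It remains to show that a pair is accepted exactly when $V$ has no child in $W$ and $\Pi$ is its parent set.

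*Good events.* Every configuration of at most $2\ell+1$ nodes has probability at least $\beta^{2\ell+1}$. By Chernoff's bound we may assume that all estimates are within $\varepsilon/32$ of the truth. Any $2\ell+1$ rows are simultaneously near prescribed vertices with probability at least $\kappa^{2\ell+1}$. There are polynomially many such prescriptions, so we may assume each is met in some environment.

We need one more collection of events. Let $F$ consist of a node and its parents, with $V\in F$ and $F\not\subseteq\Pi\cup\{V\}$. Fix a configuration $s$ of $\Pi$, and configurations $t,t'$ of $F\setminus(\Pi\cup\{V\})$ that differ at one node. The table belonging to $F$ factors out of any marginal that includes $F$. So $h(s,t)-h(s,t')$ is an alternating sum of the logarithms of four distinct entries of that table, plus a term that does not involve the table. Two of these entries in the same row have opposite signs.

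Withdrawing a range $R$ from an entry with lower bound $b\le1-R$ lowers its logarithm by $\log(1+R/b)\ge R\ge\varepsilon$. Thus, with the other rows fixed, the difference changes by at least $\varepsilon$ between two vertices of one row. With probability at least $\kappa$ its absolute value is at least $\varepsilon/2-2\zeta$. We may assume this occurs in some environment for each $V,\Pi,F$. A union bound gives all these assumptions with probability $1-\delta$ for the stated sample sizes.

*Correct pairs pass.* If $V$ is childless in $W$ with parents $\Pi$, then $h(s,t)=h(s)$, so (A) holds. The quantities $h(s)$ and $h(s')$ depend on different rows, and their extremes are attained at vertices. The left side of (8) is therefore at most $4\zeta+\varepsilon/8<\varepsilon$.

*Other pairs fail.* Since $\varepsilon/2-2\zeta-\varepsilon/16>\varepsilon/4$, test (A) forces $\Pi$ to contain the blanket of $V$ within $W$. If the pair is incorrect, $\Pi$ then contains a node that is not a parent of $V$. Let $s,s'$ differ only at that node. We have

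$$h(s)=f+\chi_s,\qquad h(s')=f+\chi_{s'},$$

where $f$ is the log odds of a single row of $V$, and $\chi_s,\chi_{s'}$ involve only rows of the children of $V$. Taking extrema over $C_D$,

$$\sup h(s)-\inf h(s')-\sup\big(h(s)-h(s')\big)\ge\sup f-\inf f\ge2\varepsilon.$$

Each of $h(s),h(s')$ involves at most $2\ell+2$ logarithms from at most $2\ell+1$ rows, and has its extremes at vertices. The environments therefore approach these extremes within $(2\ell+2)\zeta=\varepsilon/8$. The left side of (8) is at least $2\varepsilon-\varepsilon/4-\varepsilon/8>\varepsilon$, and (B) fails. $\square$

The number of environments has the best possible order in $n$. Take $n/2$ disconnected binary pairs, each oriented at random, with all lower bounds $\frac14$ and independent uniform rows. Under either orientation, the law of a pair's joint distribution has a density bounded below near the uniform distribution. The two laws thus share a component of some mass $\gamma>0$. With $m$ environments, no procedure succeeds with probability above $(1-\gamma^m/2)^{n/2}$, so $m=\Omega(\log n)$ is necessary.

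## 7 Conclusions

When conditional densities are bounded above and away from zero, no choice of local constraints makes the reversal of an influential arc exact, or even arbitrarily accurate. The loss is at least proportional to the influence, with a constant that does not depend on the size of the diagram. Under any positive lower bound, the same asymmetry allows a set of distributions to identify the graph of a diagram with active arcs.

We have not optimized the constant in Theorem 2, and we do not know whether its exponential dependence on the blanket size is necessary. We also do not know whether a linear bound holds between the convex hulls of the two sets after a single reversal. Corollary 1 gives such a bound after two reversals, and Theorem 3 separates the hulls qualitatively in the finite case.
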